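# Speciation Can Be Undone: A Sharp Step Threshold for Time Dilation in Flow-Based Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Euler discretization of a flow-based generative model for a high-dimensional mixture of two modes. For Gaussian modes of equal variance, it is known that dilating time around speciation recovers the probability of each mode with a dimension-free number of steps. We ask whether later steps can overturn the choice of mode, and show that they can when the covariances differ. For strongly log-concave modes whose covariances are further apart than their means, we find the number of steps needed by the best time dilation, including the leading constant. Just below this number, every dilation sends asymptotically all samples to one mode. Just above it, an explicit dilation recovers the mixture. The threshold is at most logarithmic in the dimension $d$ for well-separated covariances, but can be nearly $\sqrt d$ for spherical Gaussians with almost equal variances. The steps are needed at times where the denoising error is flat and the exact dynamics has already chosen a mode. For well-separated covariances, a single extrapolation step restores a dimension-free count.

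## 1 Introduction

Flow-based generative models turn noise into data by integrating a velocity field, and different features of a sample are decided at different times. This suggests a rule for choosing a schedule: find the times at which a feature is decided and concentrate the effort there.

Aranguri and Insulla (2024) develop this rule for the mixture $p\mathcal N(\mu,\sigma^2\mathrm{Id})+(1-p)\mathcal N(-\mu,\sigma^2\mathrm{Id})$ with $|\mu|^2=d$. After a time dilation, a first phase determines $p$ and a second determines $\sigma^2$. For other data, they suggest locating the relevant times through jumps of the mean squared error or through U-turn experiments. Aranguri et al. (2025) prove that, for this mixture, the dilation makes a dimension-free number of Euler steps sufficient.

Since the two modes share $\sigma^2$, an error in the variance of a sample cannot affect its mode. We ask what happens without this symmetry. *Can the steps after the first phase overwrite its outcome, and how many steps does the best dilation need to prevent this?* We obtain the following answers.

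- At high noise, the sampler reduces to a scalar recursion for the log-odds of the two modes. Discretization enters as an external field that always favors the same mode.

- We find a sharp threshold over all time grids. For the linear interpolant and modes with means $\pm\mu$ and covariances $\Sigma_\pm$, put $D=\|\Sigma_+-\Sigma_-\|_F$ and $E=\|\Sigma_+\|_F^2-\|\Sigma_-\|_F^2>0$. When $|\mu|=o(D)$, the threshold is asymptotic to
$$\frac{\log\big(D/(|\mu|+\sqrt D)\big)}{\log(1+2D^2/E)}.$$
Below it, mode $+$ disappears whatever its probability. For larger $|\mu|$ we determine the number of steps up to constants.

- The steps are needed in an intermediate phase that neither the mean squared error nor the U-turn detects.

- When $E\asymp d$, one linear extrapolation of the denoiser crosses this entire phase.

## 2 Related Works

**Phase transitions in high dimensions.** Speciation was studied by Raya and Ambrogioni (2023) and Biroli et al. (2024). Li and Chen (2024) bound critical windows for mixtures of strongly log-concave densities. Achilli et al. (2026) treat classes with equal means and different covariances, and find speciation at signal amplitude $d^{-1/4}$. Our first-phase scale and the high-noise divergence between the modes agree with theirs. These analyses are in continuous time, where our effect is absent.

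**Time-step complexity.** The closest result is that of Aranguri et al. (2025), whose Gaussian modes have equal variances and whose lower bound is for uniform grids. Chen et al. (2025) design interpolants that mitigate mode collapse for such mixtures. Li et al. (2025) and Wainwright (2026) give nearly dimension-free guarantees for stochastic samplers on mixtures with a common variance. Xun and Price (2026) prove a worst-case $\widetilde\Omega(\sqrt d)$ lower bound on score queries. Our lower bound concerns one bit of the output and a two-mode target that is fully known when the grid is chosen.

**Bias of discretized samplers.** It is well known that Euler steps shrink a single Gaussian by a product of cosines; see Li and Wang (2026, Section 5.2) and the references there. We use this identity for Gaussian modes. Roos et al. (2025) and Khilar (2026) observe empirically that generated proportions depend on the number of steps. We know of no earlier threshold for mode probabilities that holds over all grids.

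## 3 Background

**Data and interpolant.** Fix $p\in(0,1)$ and let $\rho=p\rho^++(1-p)\rho^-$ on $\mathbb R^d$, where
$$\rho^\pm\propto e^{-V_\pm},\qquad C^{-1}\mathrm{Id}\preceq\nabla^2V_\pm\preceq C\,\mathrm{Id}.$$
The modes have means $\pm\mu$, with $|\mu|\le C\sqrt d$, and covariances $\Sigma_\pm$. Limits are taken as $d\to\infty$. The constants $c,C>0$ do not depend on $d$ and may change from line to line. We identify the labels $\pm$ with $\pm1$.

The interpolant is $x_t=\alpha_tx_0+tx_1$, with independent $x_0\sim\mathcal N(0,\mathrm{Id})$ and $x_1\sim\rho$. The function $\alpha$ is fixed and positive on $[0,1)$, with $\alpha_0=1$, $\alpha_1=0$ and $\alpha^2\in C^3[0,1]$. Put $\chi=-\ddot\alpha_0$, so that $\chi=0$ for $\alpha_t=1-t$ and $\chi=1$ for $\alpha_t=\sqrt{1-t^2}$. Define
$$R=|\mu|,\qquad \Delta=\Sigma_+-\Sigma_-,\qquad D=\|\Delta\|_F,\qquad E=\|\Sigma_+-\chi\mathrm{Id}\|_F^2-\|\Sigma_--\chi\mathrm{Id}\|_F^2 .$$
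Throughout, we assume one of two settings.

- **(LC)** The modes are as above and $E\ge d/C$. Then $D^2\asymp E\asymp d$, because $E\le CD\sqrt d\le Cd$.
- **(G)** The interpolant has $\alpha_t=1-t$ and the modes are $\mathcal N(\pm\mu,\sigma_\pm^2\mathrm{Id})$. The gap $\delta=\sigma_+^2-\sigma_-^2>0$ may tend to zero, provided $\delta\sqrt d\to\infty$. Then $D=\delta\sqrt d$ and $E\asymp\delta d$.

In both settings, $D\to\infty$ and $D^2\le CE$.

**Velocity field.** Let $\rho_t$ be the law of $x_t$, let $f_t(x)=\mathbb E[x_1|x_t=x]$ be the denoiser, and let $b_t(x)=\mathbb E[\dot x_t|x_t=x]$. The solution of $\dot{\bar X}_t=b_t(\bar X_t)$ started from $z\sim\mathcal N(0,\mathrm{Id})$ has law $\rho_t$ (Albergo et al., 2023). A superscript $i\in\{\pm\}$ denotes the same objects for the single mode $\rho^i$. By Bayes' rule,
$$b_t=\tfrac{1+\phi}2\,b_t^++\tfrac{1-\phi}2\,b_t^-,\qquad \phi=\tanh(L_t/2),\qquad L_t=\log\frac{p\rho_t^+}{(1-p)\rho_t^-}.$$

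**Time dilation and discretization.** Uniform Euler steps after a piecewise linear time dilation are Euler steps on a nonuniform grid $0=t_0<\dots<t_N=1$:
$$X_0=z,\qquad X_{k+1}=X_k+h_k\Big(\tfrac{1+\phi_k}2\,b^+_{t_k}+\tfrac{1-\phi_k}2\,b^-_{t_k}\Big)(X_k).\tag{1}$$
Here $h_k=t_{k+1}-t_k$, $L_k=L_{t_k}(X_k)$ and $\phi_k=\tanh(L_k/2)$. For $\alpha_t=1-t$ this is the DDIM sampler. The generated probability of mode $+$ is $\hat p=\mathbb P(L_N>0)$.

A *schedule* is a choice of grid for each $d$ such that $\max_kh_k\to0$, at any rate. The grids may depend on $\rho$. The mesh condition is already needed for DDIM to recover the variance of a single Gaussian. We call the number of steps *dimension-free* if any $N\to\infty$ suffices.

In the proofs we also run (1) with arbitrary *controls* $\phi_k\in[-1,1]$. We write
$$Q_k=\sum_{j<k}h_j^2,\qquad \ell_k^i=\sum_{j<k}h_j|\phi_j-i|,\qquad \Lambda(t)=Rt+Dt^2,\qquad\Lambda_k=\Lambda(t_k).$$
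The quantity $\ell^i_k$ measures the time spent away from mode $i$.

**Reduction to one dimension.** Let
$$\xi(t)=\log\tfrac p{1-p}+2t\,\mu\cdot z+\tfrac{t^2}2\big(z^\top\Delta z-\operatorname{tr}\Delta\big),\qquad \Psi(t,u)=2R^2t+\tfrac12D^2t^2u .$$

**Proposition 1.** *There is a constant $t^\circ>0$ with the following property. For each $\zeta>0$ there is a constant $K$ and, for large $d$, a set of $z$ of probability at least $1-\zeta$ on which $|\xi|\le K(1+\Lambda)$ and, for all grids, all controls and all $t_k\le t^\circ$,*
$$L_k=\xi(t_k)+\sum_{j<k}\Psi(t_k,t_j)\phi_jh_j-\tfrac14Et_k^2Q_k+e_k,\qquad |e_k|\le K\sqrt{t_k}\,\big(\Lambda_k+\Lambda_k^2+Et_k^2Q_k\big).\tag{2}$$

Appendix A contains the proof. The term $\xi$ is the random initial preference for a mode, and the sum reinforces past choices. The third term is due to discretization and always favors mode $-$.

## 4 The Three Phases

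### 4.1 First Phase

Speciation happens when $\Lambda(t)$ is of order one. Define $t_\kappa$ by $\Lambda(t_\kappa)=\kappa$. Dilating $[0,t_\kappa]$ works as it does for equal variances.

**Result 1 (The first phase captures $p$).** *Let $n\to\infty$ with $E/n=o(R^2+D^2)$, and let $\kappa\to\infty$ slowly enough. Take any grid containing the points $jt_\kappa/n$ for $0\le j\le n$. Let $k_0$ be the index of $t_\kappa$ and $I=\operatorname{sign}L_{k_0}$. Then $t_\kappa\to0$ and $\mathbb P(I=+)\to p$. Moreover, $|L_{k_0}|\to\infty$ and $J_{k_0}/\kappa\to0$ in probability, where*
$$J_k=\sum_{j<k}(R+Dt_j)\,h_j\,|\phi_j-I| .$$

The proof is in Appendix B.1.

### 4.2 Intermediate Phase

Suppose a sample has chosen mode $+$, so that $\phi_j\approx1$. Since $2\sum_{j<k}t_jh_j=t_k^2-Q_k$, the deterministic part of (2) is
$$2R^2t_k^2+\tfrac14t_k^2\big(D^2t_k^2-(D^2+E)Q_k\big).\tag{3}$$
Once $t_k\gg R/D$, the means no longer protect the sample. It stays in its mode only while $Q_k/t_k^2$ is below $q_*=D^2/(D^2+E)$.

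Informally, Euler steps move the apparent covariance of the sample from $\Sigma_+$ toward $\chi\mathrm{Id}$ by the fraction $Q_k/t_k^2$. At the fraction $q_*$, it becomes closer to $\Sigma_-$ than to $\Sigma_+$ in Frobenius norm. The next lemma shows that geometric grids are the fastest ones that respect such a constraint, up to a factor of two in time.

**Lemma 1.** *Let $r>1$ and $q=\frac{r-1}{r+1}$. If $Q_k\le qt_k^2$ for $k_1<k\le k_2$, then $t_{k_2}\le2r^{k_2-k_1}t_{k_1}$. Conversely, if $t_{k+1}\le rt_k$, then $h_k^2\le q(t_{k+1}^2-t_k^2)$.*

The proof is in Appendix B.2.

### 4.3 Second Phase

At times of order one, mode $-$ is always stable, and mode $+$ is stable if the accumulated shrinkage is small.

**Result 2 (The second phase keeps the mode).** *Fix a schedule, $\epsilon\in(0,1)$ and $i\in\{\pm\}$. If $i=+$, assume $EQ_N=o(R^2+D^2)$. Let $k$ be the first index with $t_k\ge\epsilon$. With probability tending to one, $\ell_k^i\le c\epsilon^4$ implies $iL_N>0$ and $\ell_N^i\le\ell_k^i+o(1)$.*

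The proof is in Appendix B.3.

## 5 Generation

We now combine the three phases. Define
$$t_*=\frac{R+\sqrt D}{D},\qquad r_*=1+\frac{2D^2}E,\qquad N_*=\frac{\log(1+t_*^{-2})}{2\log r_*}.$$
Note that $q_*=(r_*-1)/(r_*+1)$, that $r_*$ is bounded, and that $\log r_*\asymp D^2/E$.

**Result 3 (Sharp threshold over all time dilations).** *Assume (LC) or (G).*

1. *Suppose $R=o(D)$ and fix $\eta\in(0,1)$. Every schedule with $N\le(1-\eta)N_*$ has $\hat p\to0$. Some schedule with $N\le(1+\eta)N_*$ has $\hat p\to p$.*
2. *Suppose $R\ge D/C$, so that $N_*\asymp E/R^2$. Every schedule with $N=o(N_*)$ has $\hat p\to0$. If $N/(1+N_*)\to\infty$, some schedule with at most $N$ steps has $\hat p\to p$.*

*In all four statements, the samples travel to the mode that labels them. Under (LC),*
$$W_2\big(\mathrm{Law}(X_N),\ \hat p\rho^++(1-\hat p)\rho^-\big)=o(\sqrt d).$$
*Under (G), if $R\to\infty$, then $\mu\cdot X_N/R^2-\operatorname{sign}L_N\to0$ in probability.*

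The proof is in Appendix C. The threshold depends on the modes only through their first two moments, and does not depend on $p$.

For example, assume (LC) and $R=o(\sqrt d)$. Use a two-piece dilation with $n$ uniform steps on each of $[0,t_\kappa]$ and $[t_\kappa,1]$, where $1\ll n\ll N_*$. By Result 1, a fraction $p$ of the samples ends the first phase in mode $+$, with posterior probability tending to one. By Result 3, asymptotically none of them finishes there.

Substituting in the definition of $N_*$ gives the following.

**Corollary 1 (Spherical Gaussians).** *Assume (G) and $R=d^\beta$ with $0\le\beta<\frac12$. For fixed $\sigma_+>\sigma_-$,*
$$N_*\sim\frac{\min(\frac14,\frac12-\beta)\,\log d}{\log\frac{3\sigma_+^2-\sigma_-^2}{\sigma_+^2+\sigma_-^2}}.$$
*For $\sigma_-^2=1$ and $\sigma_+^2=1+d^{-a}$ with $0<a<\frac12-\beta$,*
$$N_*\sim\min\big(\tfrac14-\tfrac a2,\ \tfrac12-a-\beta\big)\,d^{a}\log d .$$

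A small mismatch is therefore much more costly than a large one. On the other hand, $N_*=O(1)$ whenever $R\asymp\sqrt d$. Among the scalings $R=d^\beta$, the one chosen by Aranguri and Insulla is the only one for which the dimension-free count survives every mismatch in (G).

Under (LC), the surviving mode depends on the interpolant. Take centered modes with covariances $\mathrm{Id}$ and $\frac14\mathrm{Id}$, and any schedule with $o(\log d)$ steps. With $\alpha_t=1-t$ only the narrow mode is generated, and with $\alpha_t=\sqrt{1-t^2}$ only the wide one. If instead $\operatorname{tr}\Sigma_+=\operatorname{tr}\Sigma_-$, then $E$ and the threshold are the same for every $\alpha$.

We next compare with the usual diagnostics. Let $\mathrm{mse}(t)=\frac1d\mathbb E|f_t(x_t)-x_1|^2$. An exact U-turn at time $t$ resamples $x_1$ and its label from their posterior given $x_t$.

**Corollary 2 (The intermediate phase is hidden).** *Suppose $R=o(D)$. Let $\lambda\to\infty$ with $\log\lambda=o(\log(1/t_*))$, and let $\mathcal W=[\lambda t_*,1/\lambda]$. Then:*

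- *the mse varies by $o(1)$ on $[0,1/\lambda]$;*
- *an exact U-turn at any $t\in\mathcal W$ preserves the mode with probability tending to one;*
- *every schedule with $\liminf\hat p>0$ has at least $(1-o(1))N_*$ grid points in $\mathcal W$.*

Thus an optimal schedule spends almost all of its steps where both diagnostics show nothing. The proof is in Appendix C.4.

The obstruction can be removed by leaving the Euler scheme once. Write $s=t/\alpha_t$ and $Y=X/\alpha_t$. Given the denoiser values $f',f''$ computed at $s'<s''$, the step
$$Y=Y''+(s-s'')f''+\frac{(s-s'')^2}2\,\frac{f''-f'}{s''-s'}\tag{4}$$
moves the state from $s''$ to $s$. This is the classical two-step Adams–Bashforth formula. Multistep methods were used for diffusion sampling by Zhang and Chen (2023), among others.

**Result 4 (One extrapolation suffices).** *Assume (LC) and $R=o(D)$. For any $N\to\infty$, there is a sampler with at most $N$ steps, one of the form (4) and the others of the form (1), whose output has $\hat p\to p$ and is within $o(\sqrt d)$ of $\rho$ in $W_2$.*

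The proof is in Appendix D.

All our results are asymptotic in $d$ and concern two modes with the exact velocity field. The lower bounds cover all schedules for (1). They do not cover solvers with freely tuned coefficients.

## A Proof of Proposition 1

### A.1 Preliminary bounds

Let $\nu\propto e^{-V}$ with $a\,\mathrm{Id}\preceq\nabla^2V\preceq a'\,\mathrm{Id}$. We use the Cramér–Rao bound $\mathrm{Cov}(\nu)\succeq\mathrm{Id}/a'$, and the Poincaré and Talagrand inequalities (see Bakry et al., 2014):
$$\mathrm{Var}_\nu\varphi\le a^{-1}\mathbb E_\nu|\nabla\varphi|^2,\qquad W_2^2(\nu',\nu)\le2a^{-1}\mathrm{KL}(\nu'\|\nu).$$

Fix a mode $i$. Let $m(\theta,\gamma)$ and $\Gamma(\theta,\gamma)$ be the mean and covariance of the measure proportional to $e^{\theta\cdot x-\gamma|x|^2/2}\rho^i(x)$, for $\gamma\ge0$. Then
$$(C+\gamma)^{-1}\mathrm{Id}\preceq\Gamma\preceq(C^{-1}+\gamma)^{-1}\mathrm{Id}.$$
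We also have
$$f_t^i(x)=m\big(tx/\alpha_t^2,\ t^2/\alpha_t^2\big),\qquad \alpha_t^2\nabla\log\rho_t^i=tf_t^i-x,\qquad b_t^i=f_t^i-\alpha_t\dot\alpha_t\nabla\log\rho_t^i .$$
Differentiating in $x$ shows that, uniformly in $t$, $f_t^i$ is $Ct$-Lipschitz, $c\,\mathrm{Id}\preceq-\nabla^2\log\rho_t^i\preceq C\,\mathrm{Id}$, and $b_t^i$ is $C$-Lipschitz. Comparing each field with its mean under $\rho^i_t$ gives
$$|f_t^i(x)-i\mu|\le Ct(|x|+\sqrt d),\qquad |b_t^i(x)|+|\nabla\log\rho_t^i(x)|\le C(|x|+\sqrt d).\tag{5}$$
By Grönwall's inequality, all exact and controlled trajectories have norm at most $C(|z|+\sqrt d)$. Moreover,
$$|\nabla L_t(x)|\le C(tR+t^2\sqrt d)\qquad\text{for }|x|\le C\sqrt d.\tag{6}$$
For $t\le\frac12$ this follows from $\nabla L_t=t\alpha_t^{-2}(f_t^+-f_t^-)$ and the first bound in (5). For $t>\frac12$ it follows from the second.

We now bound derivatives of $m$ and $\Gamma$, by an argument familiar from stochastic localization (Eldan, 2013). Under an infinitesimal tilt by $\varphi$, their derivatives are $\mathrm{Cov}(x,\varphi)$ and $\mathrm{Cov}((x-m)(x-m)^\top,\varphi)$. By the Poincaré inequality, $v\cdot x$ and $(x-m)^\top M(x-m)$ have bounded variance when $|v|=\|M\|_F=1$. So both derivatives have Euclidean or Frobenius norm at most $C\|\nabla\varphi\|_{L^2}$.

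Hence $m$ and $\Gamma$ are $C$-Lipschitz in $\theta$, and their $\gamma$-derivatives are at most $C(\sqrt d+|m|)$. For bounded $\gamma$, Grönwall's inequality then gives
$$|m|+|\partial_\gamma m|+\|\partial_\gamma\Gamma\|_F\le C(\sqrt d+|\theta|).\tag{7}$$
The Laplacian of $m$ in $\theta$ equals $\mathrm{Cov}(x,|x-m|^2)$, so it has norm at most $C\sqrt d$.

Finally, choose $t^\circ\le\frac12$ so that $s=t/\alpha_t$ is increasing and at most $1$ on $[0,t^\circ]$. On this interval $s=t(1+O(t))$. Put $Y_k=X_k/\alpha_{t_k}$, and let $f_k$ be the average of $f^\pm_{t_k}(X_k)$ with weights $(1\pm\phi_k)/2$. Since $b=f+\dot\alpha(x-tf)/\alpha$, the recursion (1) becomes
$$Y_{k+1}=Y_k+(s_{k+1}-s_k)f_k+\varepsilon_k(Y_k-s_kf_k),\tag{8}$$
where
$$s_{k+1}-s_k=h_k(1+O(t_{k+1})),\qquad \varepsilon_k=\frac{\alpha_{t_k}+h_k\dot\alpha_{t_k}}{\alpha_{t_{k+1}}}-1=\frac{h_k^2}2\big(\chi+O(t_{k+1})\big).$$

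### A.2 Setting (LC)

Recall that $D\asymp\sqrt d$ in this setting.

**Linearizing the denoiser.** For mode $i$, put
$$F_s(y)=m(sy,s^2),\qquad\Phi_s=F_s(z)-i\mu-s\Sigma_iz .$$
The bounds on $\Gamma$ give
$$\|\nabla_z\Phi_s\|_F=s\,\|\Gamma(sz,s^2)-\Gamma(0,0)\|_F\le Cs^2(|z|+\sqrt d).$$
By Gaussian integration by parts, $\frac d{ds}\mathbb E\,m(sz,0)$ is $s$ times the expected Laplacian of $m$. Together with (7), this gives $|\mathbb E\Phi_s|\le Cs^2\sqrt d$. The Gaussian Poincaré inequality now yields $\mathbb E|\Phi_s|^2\le Cs^4d$.

Let $\Xi_s=z\cdot\Phi_s-\operatorname{div}\Phi_s$. Integrating by parts again,
$$\mathbb E\,\Xi_s^2=\mathbb E|\Phi_s|^2+\mathbb E\operatorname{tr}\big[(\nabla\Phi_s)^2\big]\le Cs^4d .$$
By Markov's inequality, there is an event of probability at least $1-\zeta$ on which $|z|\le2\sqrt d$ and, for both modes,
$$\sum_{j\ge1}j^6|\Phi_{j^{-2}}|^2=O(d),\qquad \int_0^1u^{-5/2}|\Xi_u|\,du=O(\sqrt d),$$
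$$\mu\cdot Mz=O(R),\qquad z^\top Mz=\operatorname{tr}M+O(\sqrt d).$$
Here $M$ ranges over products of at most two of $\mathrm{Id},\Sigma_+,\Sigma_-$. We work on this event, and implied constants may depend on $\zeta$.

Every $s\in(0,1]$ is within $O(s^{3/2})$ of a point $j^{-2}\asymp s$, and $|\partial_s\Phi_s|\le C\sqrt d$. Therefore $|\Phi_s|=O(s^{3/2}\sqrt d)$ for all $s\le1$.

**The log-odds at $z$.** Let $\psi^i_s(y)=\log\mathbb E_{\rho^i}e^{sy\cdot x-s^2|x|^2/2}$. In the variable $y$, the log-odds is $L=\log\frac p{1-p}+\psi^+_s-\psi^-_s$. Direct differentiation gives
$$\nabla\psi^i_s=sF_s,\qquad\partial_s\psi^i_s=y\cdot F_s-\operatorname{div}F_s-s|F_s|^2.$$
At $y=z$,
$$z\cdot F_s-\operatorname{div}F_s=i\mu\cdot z+s(z^\top\Sigma_iz-\operatorname{tr}\Sigma_i)+\Xi_s,$$
$$|F_s|^2=R^2+s^2\|\Sigma_i\|_F^2+O\big(sR+s^2D+(R+sD)s^{3/2}D\big).$$
Integrate in $s$, subtract the two modes, and replace $s$ by $t$. With $E_0=\|\Sigma_+\|_F^2-\|\Sigma_-\|_F^2$ and $\Lambda=\Lambda(t)$, we get
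$$L\big|_{y=z}=\xi(t)-\tfrac14E_0t^4+O\big(\sqrt t(\Lambda+\Lambda^2)\big).\tag{9}$$

**Moving from $z$ to $Y_k$.** By (5) and (8), $|Y_k-z|\le C\Lambda_k$. Since $F_s$ is $Cs$-Lipschitz, every $y$ on the segment $[z,Y_k]$ satisfies
$$F_{s_k}(y)=i\mu+t_k\Sigma_iz+O(t_k^{3/2}\sqrt d).\tag{10}$$
Insert this in (8), with $\bar\Sigma=(\Sigma_++\Sigma_-)/2$:
$$Y_k-z=\sum_{j<k}h_j\Big(\phi_j\mu+t_j\big(\bar\Sigma+\tfrac12\phi_j\Delta\big)z\Big)+\tfrac\chi2Q_kz+O(\sqrt{t_k}\Lambda_k).\tag{11}$$
On the same segment, (10) gives $\nabla_yL=2t_k\mu+t_k^2\Delta z+O(\sqrt{t_k}\Lambda_k)$. Take the inner product with (11), and use $\operatorname{tr}(\Delta\bar\Sigma)=E_0/2$ and $2\sum_{j<k} t_jh_j=t_k^2-Q_k$. This gives
$$L_k-L\big|_{y=z}=\sum_{j<k}\Psi(t_k,t_j)\phi_jh_j+\tfrac14E_0t_k^2(t_k^2-Q_k)+\tfrac\chi2t_k^2Q_k\operatorname{tr}\Delta+O\big(\sqrt{t_k}(\Lambda_k+\Lambda_k^2)\big).$$
Adding (9) and using $E=E_0-2\chi\operatorname{tr}\Delta$ proves (2). The bound on $\xi$ holds by the choice of event.

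### A.3 Setting (G)

Work on an event where $\mu\cdot z=O(R)$ and $|z|^2-d=O(\sqrt d)$. This gives the bound on $\xi$.

Put $v_\pm=1+s^2\sigma_\pm^2$. The two denoisers are $(\pm\mu+s\sigma_\pm^2y)/v_\pm$, and $\varepsilon_k=0$ in (8). Hence $Y_k=g_kz+a_k\mu$ with scalars $g_k=1+O(t_k^2)$ and $a_k=\sum_{j<k}\phi_jh_j+O(t_k^2)$.

Let $w_k=g_k^2/v_-(s_k)$, and let primes denote values at step $k+1$. The identity $(1+ss'\sigma_-^2)^2=v_-v_-'-\sigma_-^2(s'-s)^2$ gives
$$\frac{w_{k+1}}{w_k}=\Big(1-\frac{\sigma_-^2(s'-s)^2}{v_-v_-'}\Big)\Big(1+\frac{1+\phi_k}2\cdot\frac{\delta s(s'-s)}{v_+(1+ss'\sigma_-^2)}\Big)^2 .$$
Therefore
$$w_k-1=-\sigma_-^2Q_k+\delta\sum_{j<k}(1+\phi_j)t_jh_j+O\big(t_k(Q_k+\delta t_k^2)\big).\tag{12}$$

With $u=1-v_-/v_+=\delta t^2(1+O(t))$, the log-odds is
$$L=\log\tfrac p{1-p}+\frac u{2v_-}(|y|^2+s^2R^2)+s\Big(\frac1{v_+}+\frac1{v_-}\Big)\mu\cdot y+\frac d2\log(1-u).$$
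At $y=Y_k$, the terms involving $\mu$ add up to
$$2t_k\,\mu\cdot z+2t_kR^2\sum_{j<k}\phi_jh_j+O(t_k^2R+t_k^3R^2).$$
Apart from the prior log-odds, the remaining terms are
$$\frac{uw_k}2(|z|^2-d)+\frac{du}2(w_k-1)-\frac{du^2}4+O(du^3).$$
Substituting (12) and using $d\delta^2=D^2$ and $d\delta(2\sigma_-^2+\delta)=E$ gives (2). ∎

## B Proofs for the Three Phases

### B.1 Proof of Result 1

First fix $\kappa\ge1$. Then $t_\kappa\le\sqrt{\kappa/D}\to0$. For $k\le k_0$,
$$Et_k^2Q_k\le Et_\kappa^4/n=o\big((R^2+D^2)t_\kappa^4\big)=o(\kappa^2).\tag{13}$$
So on the event of Proposition 1, uniformly in $k\le k_0$,
$$L_k=\xi(t_k)+\sum_{j<k}\Psi(t_k,t_j)\tanh(L_j/2)h_j+o(1).$$
This event does not depend on the grid. We may therefore let the mesh tend to zero at fixed $d$, and find that $\bar L(t)=L_t(\bar X_t)$ satisfies
$$\bar L(t)=\xi(t)+\int_0^t\Psi(t,u)\tanh(\bar L(u)/2)\,du+o(1)$$
uniformly on $[0,t_\kappa]$.

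After rescaling time by $t_\kappa$, the kernel and $\xi$ are polynomials with bounded coefficients. In particular, $\bar L$ is within $o(1)$ of a function with bounded Lipschitz constant. The rescaled steps are at most $1/n$, so the integral differs from its Riemann sum by $o(1)$. The discrete Grönwall inequality gives $L_{k_0}-\bar L(t_\kappa)\to0$. Since $\zeta$ is arbitrary, this holds in probability.

Next apply Proposition 1 with $\phi_j\equiv i$ and vanishing mesh. Under $\rho^i_{t_\kappa}$, the variable $L_{t_\kappa}$ has the law of $\xi(t_\kappa)+iM_\kappa+o_{\mathbb P}(1)$, where
$$M_\kappa=2R^2t_\kappa^2+\tfrac14D^2t_\kappa^4\ge\kappa^2/8 .$$
We have $\mathbb E\,\xi(t_\kappa)^2\le C\kappa^2$ and $\bar X_{t_\kappa}\sim\rho_{t_\kappa}$. With $p_+=p$ and $p_-=1-p$, it follows that
$$\mathbb P\big(|L_{k_0}-iM_\kappa|\le\kappa^{3/2}\big)\ge p_i-C/\kappa-o(1).$$
This is uniform over the allowed grids. By a diagonal argument, it remains true, together with $t_\kappa\to0$, when $\kappa\to\infty$ slowly enough. Hence $\mathbb P(I=+)\to p$ and $L_{k_0}=IM_\kappa+o_{\mathbb P}(\kappa^2)$.

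Compare this with (2), using (13) and $\sum_{j<k_0}\Psi(t_\kappa,t_j)h_j=M_\kappa+o(\kappa^2)$. We obtain
$$\sum_{j<k_0}\Psi(t_\kappa,t_j)h_j|\phi_j-I|=o_{\mathbb P}(\kappa^2).$$
Write $J_{k_0}=A_1+A_2$, where $A_1\le2Rt_\kappa$ collects the terms with $R$ and $A_2\le Dt_\kappa^2$ those with $D$. The left side above equals
$$2Rt_\kappa A_1+\tfrac12Dt_\kappa^2A_2\ge A_1^2+\tfrac12A_2^2.$$
So $J_{k_0}=o_{\mathbb P}(\kappa)$. ∎

### B.2 Proof of Lemma 1

Let $S_k=\sum_{j<k}r^{j-k}h_j$ and $P_k=t_k-rS_k$. Since $rS_{k+1}=S_k+h_k$, we have $P_{k+1}=t_k-S_k$. For $k_1<k\le k_2$, the Cauchy–Schwarz inequality gives
$$S_k\le\sqrt{Q_k/(r^2-1)}\le t_k/(r+1).$$
This implies both $P_{k+1}\le rP_k$ and $P_k\ge t_k/(r+1)$. Since $P_{k_1+1}\le t_{k_1}$,
$$t_{k_2}\le(r+1)r^{k_2-k_1-1}t_{k_1}\le2r^{k_2-k_1}t_{k_1}.$$
The converse follows from $h_k/(t_{k+1}+t_k)\le q$. ∎

### B.3 Proof of Result 2

We show that, with probability tending to one, for all controls and all $t_k\ge\epsilon$,
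$$iL_k\ge(c\epsilon^4-C\ell_k^i)(R^2+D^2)-C\,\mathbf 1_{\{i=+\}}EQ_k.\tag{14}$$
This implies the result. Indeed, while $\ell_k^i$ is below a small multiple of $\epsilon^4$, (14) gives $iL_k\ge c'\epsilon^4D^2$. Then $|\phi_k-i|\le2e^{-c'\epsilon^4D^2}$, and by induction $\ell^i$ increases by $o(1)$ in total.

We first note that
$$\mathrm{KL}(\rho_t^i\|\rho_t^{-i})\ge c\,W_2^2(\rho_t^+,\rho_t^-)\ge c(t^2R^2+t^4D^2).\tag{15}$$
The first inequality is Talagrand's. For the second, the means differ by $2t\mu$, and any coupling $(Z,Z')$ of the centered laws satisfies
$$t^2\Delta=\mathbb E(Z-Z')Z^\top+\mathbb E Z'(Z-Z')^\top.$$
The right side has Frobenius norm at most $C\|Z-Z'\|_{L^2}$, because both covariances have bounded operator norm.

**Setting (LC).** Work on $|z|\le2\sqrt d$, so that all trajectories lie in a ball of radius $C\sqrt d$. On this ball $|b^i_t|\le C\sqrt d$. By (7), $|\partial_tb_t^i|\le C_u\sqrt d$ for $t\le1-u$.

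Apply the usual Euler error estimate on $[0,1-u]$, use the bound on $|b^i|$ afterwards, and take $u$ small. For $j\le k$, this gives
$$|X_k-\bar X^i_{t_k}|\le C|X_j-\bar X^i_{t_j}|+\big(C(\ell_k^i-\ell_j^i)+\omega(h)\big)\sqrt d.\tag{16}$$
Here $h$ is the largest step between $t_j$ and $t_k$, and $\omega(h)\to0$ as $h\to0$, uniformly in $d$.

For fixed $t$, the variable $iL_t(\bar X_t^i)$ has mean $\mathrm{KL}(\rho_t^i\|\rho_t^{-i})+O(1)$. Its variance is $O(d)$ by (5) and the Poincaré inequality. It is also $Cd$-Lipschitz in $t$, because the continuity equation gives
$$\tfrac d{dt}\log\rho_t^{\pm}(\bar X_t^i)=-\operatorname{div}b_t^{\pm}+(b_t^i-b_t^{\pm})\cdot\nabla\log\rho_t^{\pm}=O(d).$$
Use (15) and Chebyshev's inequality on a finite net of times. With probability tending to one,
$$iL_t(\bar X_t^i)\ge ct^4d\qquad\text{for all }t\in[\epsilon,1].\tag{17}$$
Now (6), (16) with $j=0$, and (17) give (14).

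**Setting (G).** Let $H_i=(1-t)^2+\sigma_i^2t^2$ and $B_i=\dot H_i/(2H_i)$. Then $b^i_t(x)=i\mu+B_i(x-it\mu)$ and $|B_+-B_-|\le C\delta$. So $X_k=G_kz+A_k\mu$ with bounded scalars $G_k,A_k$.

For the constant control $i$, these scalars are $G^i_k$ and $it_k$, where
$$(G_k^i)^2=H_i(t_k)\prod_{j<k}\Big(1-\frac{\sigma_i^2h_j^2}{H_i(t_j)H_i(t_{j+1})}\Big).$$
In particular, $0\le H_i(t_k)-(G_k^i)^2\le CQ_k$. For general controls, Grönwall's inequality gives $|G_k-G_k^i|\le C\delta\ell_k^i$ and $|A_k-it_k|\le C\ell_k^i$.

The function $L_t(x)$ is affine in $(|x|^2,\mu\cdot x)$. The coefficient of $|x|^2$ is $\varrho=\frac12(H_-^{-1}-H_+^{-1})\in[0,C\delta]$, and that of $\mu\cdot x$ is bounded. Replacing $|z|^2$ by $d$ and $\mu\cdot z$ by $0$ changes $L_k$ by $O_{\mathbb P}(R+D)$, uniformly. Then replacing $(G_k,A_k)$ by $(G_k^i,it_k)$ changes it by at most $C\ell_k^i(R^2+D^2)$. What remains is
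$$\mathbb E_{\rho^i_{t_k}}L_{t_k}-d\varrho\,\big(H_i(t_k)-(G_k^i)^2\big).$$
The subtracted quantity lies in $[0,CEQ_k]$. Together with (15), this gives (14). ∎

## C Proofs for Generation

In C.1 and C.2 we fix $\zeta>0$ and work on the event of Proposition 1, discarding further events of vanishing probability. Letting $\zeta\to0$ at the end gives the conclusions in probability.

### C.1 Collapse below the threshold

**Step 1: the constraint is violated at a small time.** We find a constant $\eta'>0$ and a deterministic index $k^*$ such that
$$t_{k^*}\to0,\qquad \Lambda_{k^*}\to\infty,\qquad R^2=o(U_{k^*}),\qquad (D^2+E)Q_{k^*}\ge(1+\eta')D^2t_{k^*}^2,\tag{18}$$
where $U_k=D^2t_k^2+EQ_k$.

In case 1, take $\lambda$ as in Corollary 2. Let $k_1$ be the last index with $t_{k_1}\le\lambda t_*$, and $k_2$ the first with $t_{k_2}\ge1/\lambda$. The mesh condition gives $t_{k_2}\to0$. Put $r=r_*^{1+\eta}$ and $q=\frac{r-1}{r+1}=\tanh(\frac12\log r)$. Since $r_*$ is bounded, $q\ge(1+\eta')q_*$ for a constant $\eta'>0$.

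If $Q_k\le qt_k^2$ for all $k_1<k\le k_2$, then Lemma 1 gives
$$k_2-k_1\ge\frac{\log\big(1/(2\lambda^2t_*)\big)}{(1+\eta)\log r_*}=\frac{1-o(1)}{1+\eta}N_*>(1-\eta)N_* ,$$
a contradiction. So some $k^*$ in this range violates the inequality. It satisfies $Dt_{k^*}\ge\lambda(R+\sqrt D)$, and (18) follows.

In case 2, choose $u\to0$ with $Ru\to\infty$ and $Eu^2/(NR^2)\to\infty$. Let $k^*$ be the first index with $t_{k^*}\ge u$. The Cauchy–Schwarz inequality gives $Q_{k^*}\ge u^2/N$. So $EQ_{k^*}\gg R^2\ge cD^2$, and (18) follows.

**Step 2: the sample cannot return.** Let
$$T_k=\sum_{j<k}\big(2D^2\phi_jt_jh_j-Eh_j^2\big).$$
Whatever the earlier values of $\phi_j$, (18) gives
$$T_{k^*}\le D^2t_{k^*}^2-(D^2+E)Q_{k^*}\le-aU_{k^*}$$
for a constant $a>0$. Decrease $a$ so that $a\le\min\{\frac12,E/(D^2+E)\}$, which is possible because $D^2\le CE$.

For $k\ge k^*$, we have $R^2=o(U_k)$ and $\Lambda_{k^*}^2\le\Lambda_k^2\le3t_k^2U_k$. Fix $\epsilon\le t^\circ$ with $4K\sqrt\epsilon\le a/16$. For $k\ge k^*$ and $t_k<\epsilon$, equation (2) gives
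$$L_k\le t_k^2\Big(\tfrac14T_k+\big(\tfrac a{16}+o(1)\big)U_k\Big).$$
If $T_k\le-aU_k$, then $L_k\le-a\Lambda_{k^*}^2/24$. So $\phi_k\le-\frac12$ for large $d$, and
$$T_{k+1}-T_k\le-D^2t_kh_k-Eh_k^2\le-a\big(2D^2t_kh_k+(D^2+E)h_k^2\big)=-a(U_{k+1}-U_k).$$
By induction, the bound on $L_k$ holds at all these steps. At the first grid time that is at least $\epsilon$, we therefore have
$$\ell^-\le2t_{k^*}+2e^{-a\Lambda_{k^*}^2/24}=o(1).$$
Result 2 gives $L_N<0$ and $\ell_N^-=o(1)$.

### C.2 Recovery above the threshold

**The schedule.** In case 1, choose $n$ with $E/D^2\ll n\ll N_*$. This is possible because $N_*\asymp(E/D^2)\log(1/t_*)$. Put $\bar t=t_*$, $r=r_*^{1/(1+\eta/2)}$ and $q=\frac{r-1}{r+1}$.

In case 2, put $n=\lfloor N/3\rfloor$, $\bar t=1$ and $q=0$.

In both cases $n\to\infty$, $E/n=o(R^2+D^2)$, and $q\le(1-\eta')q_*$ for a constant $\eta'\in(0,1)$.

Take $\kappa$ from Result 1. The grid is the union of the uniform $n$-step grids on $[0,t_\kappa]$, $[0,\bar t\,]$ and $[0,1]$. In case 1 we add the points $r^jt_*\le1$ for $j\ge0$. The number of steps is at most $3n$ in case 2, and at most $3n+(1+\frac\eta2)N_*$ in case 1. Both are within the budget.

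By the second part of Lemma 1, $Q_k\le\bar t^2/n+qt_k^2$. In both cases $(D^2+E)\bar t^2/n=o(R^2+D)$. Also, $\Lambda(t)\ge1$ implies $R^2+D^2t^2\ge D/2$, since either $Dt^2\ge\frac12$ or $R^2\ge1/(4t^2)\ge D/2$. Hence, uniformly in $k\ge k_0$,
$$(D^2+E)Q_k\le(1-\eta')D^2t_k^2+o(R^2+D^2t_k^2).$$
Consequently $Et_k^2Q_k\le\Lambda_k^2$, and the expression (3) is at least $a\Lambda_k^2$ with $a=\eta'/10$.

**The sign is preserved.** Let $I$ be as in Result 1, so that $J_{k_0}\le a\Lambda_{k_0}/8$ with probability tending to one. We have $\Psi(t_k,t_j)\le2\Lambda_k(R+Dt_j)$. For $t_\kappa\le t_k<\epsilon\le t^\circ$, equation (2) therefore gives
$$IL_k\ge a\Lambda_k^2-2\Lambda_kJ_k-K(1+\Lambda_k)-3K\sqrt\epsilon\,\Lambda_k^2 .$$
Fix $\epsilon$ with $3K\sqrt\epsilon\le a/8$. If $J_k\le a\Lambda_k/8$, then $IL_k\ge a\Lambda_k^2/2$ for large $d$, and
$$|\phi_k-I|\le2e^{-a\kappa^2/2}\le a/8.$$
Since $(R+Dt_k)h_k\le\Lambda_{k+1}-\Lambda_k$, it follows that $J_{k+1}\le a\Lambda_{k+1}/8$.

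By induction, $\ell^I\le2t_\kappa+2e^{-a\kappa^2/2}=o(1)$ at the first grid time that is at least $\epsilon$. Finally, $EQ_N\le E/n=o(R^2+D^2)$. Result 2 gives $\operatorname{sign}L_N=I$ and $\ell_N^I=o(1)$. Hence $\hat p\to p$.

### C.3 The generated distribution

In every case we have shown that $\ell_N^I\to0$ in probability, where now $I=\operatorname{sign}L_N$.

Under (G), Appendix B.3 gives $\mu\cdot X_N/R^2=I+O(\ell_N^I)+O_{\mathbb P}(1/R)$.

Under (LC), (16) gives $|X_N-\bar X_1^I|/\sqrt d\to0$ in probability. The convergence also holds in $L^2$, since all trajectories are bounded by $C(|z|+\sqrt d)$. The same bound shows that a label of vanishing probability contributes $o(\sqrt d)$ to the Wasserstein distance.

If $\mathbb P(I=i)$ is bounded below, Talagrand's inequality places the law of $z$ given $I=i$ within $O(1)$ of $\mathcal N(0,\mathrm{Id})$ in $W_2$. The map $z\mapsto\bar X_1^i$ is $C$-Lipschitz and sends $\mathcal N(0,\mathrm{Id})$ to $\rho^i$. So the law of $\bar X_1^i$ given $I=i$ is within $O(1)$ of $\rho^i$. This completes the proof of Result 3. ∎

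### C.4 Proof of Corollary 2

By (5),
$$0\le\mathrm{mse}(0)-\mathrm{mse}(t)\le\tfrac1d\mathbb E|f_t(x_t)|^2\le C(R^2/d+t^2).$$
This proves the first claim, since $R=o(D)=o(\sqrt d)$.

For $t\in\mathcal W$, we have $t\to0$ and $\Lambda(t)\ge\lambda^2$. Proposition 1 with constant control $i$ and vanishing mesh shows that $iL_t\to\infty$ in probability under $\rho_t^i$. This proves the second claim.

Step 1 of C.1 uses only a bound on $k_2-k_1$, which is at most one plus the number of grid points in $\mathcal W$. If that number were at most $(1-\eta)N_*$ along a subsequence, C.1 would give $\hat p\to0$ along it. This proves the third claim. ∎

## D Proof of Result 4

We again work on the event of Proposition 1 and discard events of vanishing probability.

**Before the extrapolation.** Use the case 1 grid of C.2 with $\eta=\frac12$ and $n=\lfloor N/5\rfloor$. The condition $n\ll N_*$ was needed there only to count steps. Take $\kappa$ slow enough that also $\log\kappa=o(N)$. Under (LC), the ratio $r$ is bounded away from $1$ and $\infty$.

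Let $t'$ be the first point $r^jt_*$, $j\ge0$, that is at least $t_\kappa$. Stop the Euler scheme at $t''=rt'$, which tends to zero. Since $t_\kappa\le\sqrt\kappa\,t_*$, this takes at most $3n+O(\log\kappa)$ steps.

At $t\in\{t',t''\}$, C.2 gives $\phi=I+o(1)$, and we have $R\le Dt$. By (10), the denoiser there equals $I\mu+t\Sigma_Iz+o(t\sqrt d)$. Hence
$$\frac{f''-f'}{s''-s'}=\Sigma_Iz+o(\sqrt d),\qquad |f''|=O(t''\sqrt d),\qquad |Y''-z|=O(t''^2\sqrt d).$$

**The extrapolation.** Choose $u\to0$ slowly enough that:

- $t''=o(u)$;
- $\omega(1/n)+e^{-cu^4d/2}=o(u^2)$, with $\omega$ from (16) and $c$ from (17);
- the bound (17) holds on $[u,1]$ with probability tending to one.

The last requirement can be met by a diagonal argument. Apply (4) with $s=u/\alpha_u$. The estimates above give
$$Y=z+\tfrac12u^2\Sigma_Iz+o(u^2\sqrt d).$$
By (11) with constant control and vanishing mesh, $\bar X_u^I/\alpha_u$ has the same expansion, because $uR=o(u^2\sqrt d)$. So the new state is within $o(u^2\sqrt d)$ of $\bar X_u^I$.

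**After the extrapolation.** Finish with $n$ uniform Euler steps on $[u,1]$. We claim that $IL_k\ge\frac c2t_k^4d$ at each of these grid points.

Suppose this holds at the earlier ones. There $|\phi_j-I|\le2e^{-cu^4d/2}$, so (16) gives $|X_k-\bar X_{t_k}^I|=o(u^2\sqrt d)$, uniformly in $k$. For $t\ge u$, (6) gives $|\nabla L_t|\le Ct^2\sqrt d$. Together with (17), this proves the claim at step $k$.

Thus the final label is $I$, and the output is within $o(\sqrt d)$ of $\bar X_1^I$. The step (4) preserves the bound $C(|z|+\sqrt d)$ on trajectories, by (5) and $R\le Dt'$. So C.3 applies and gives the Wasserstein estimate. The total number of steps is at most $4n+O(\log\kappa)\le N$. ∎
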